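\documentclass[12pt]{amsart}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rk}{Remark}
\newtheorem{Claim}{Claim}

\def\Rset{{\mathbb R}}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}

\begin{document}

\title{Concavity Is Necessary\\ in Dolph's Minimax Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dolph's method maximizes the energy of a semilinear elliptic equation
on the translates of a finite-dimensional space $V$, and then minimizes
the result. Uniqueness of the maximizers, quasi-concavity, and the
existence of a continuous selection of maximizers have all been proposed
as substitutes for concavity along $V$. For scalar equations whose
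potential satisfies Dolph's nonresonance condition, we prove that each of
them implies concavity, and that mere connectedness of the sets of
maximizers does too. It suffices to assume a weak form of the lower half
of Dolph's condition and at most critical growth, or subexponential growth
in dimensions one and two. If the nonlinearity also obeys the growth bound,
differentiability of the reduced functional implies concavity as well.
A Neumann problem shows that exponential growth cannot be allowed.
\end{abstract}

\maketitle

A classical way to find a critical point of a functional $\Phi$ on a space
$E=V\oplus W$ is to minimize the reduced functional
$$
\varphi(w)=\max_{v\in V}\Phi(v+w),\qquad w\in W.
$$
No Palais--Smale condition is needed, but something must be known about
the sets of maximizers
$$
V(w)=\{v\in V;\ \Phi(v+w)=\varphi(w)\}.
$$
The usual hypothesis is
$$
\text{(C)}\qquad v\mapsto\Phi(v+w)\ \text{ is concave for every }w\in W.
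$$
Dolph \cite{Dolph} assumed instead that the maximizers are unique. Jabri
and Moussaoui \cite{J-M} allowed strict quasi-concavity. Jabri
\cite{Jabri} asked only for quasi-concavity and, in his main theorem, only
for a continuous selection of $w\mapsto V(w)$. For abstract functionals,
none of these conditions implies (C).

We show that for the boundary value problem which motivated them, they all
do. Let $\Omega\subset\Rset^N$ be a smooth bounded domain, let $E$ be
$H^1_0(\Omega)$ or $H^1(\Omega)$, and let
$$
\Phi(u)=\frac12\int_\Omega|\nabla u|^2\,dx-\int_\Omega F(x,u)\,dx,
$$
where $F\colon\Omega\times\Rset\to\Rset$ is a Carath\'eodory function. We
say that $F$ satisfies (G) if, for some $\omega\in L^1(\Omega)$, one of the
following holds.

\smallskip\noindent
(G1) $|F(x,s)|\le\omega(x)+C|s|^p$, where $2\le p<\infty$, and
$p\le 2N/(N-2)$ if $N\ge3$.

\noindent
(G2) $N\le2$, and $|F(x,s)|\le\omega(x)+C_\varepsilon e^{\varepsilon|s|}$
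for every $\varepsilon>0$.

\smallskip
Splittings are always into closed subspaces. They need not be orthogonal
or related to eigenfunctions. If $0<\dim V<\infty$, we put
$$
\Lambda=\max_{v\in V\setminus\{0\}}
\frac{\int_\Omega|\nabla v|^2}{\int_\Omega v^2}.
$$

\begin{thm}\label{main}
Let $E=V\oplus W$ with $0<\dim V<\infty$. Assume \textup{(G)} and

\smallskip\noindent
\textup{(L)} for every $K>0$ there is $\omega_K\in L^1(\Omega)$ such that
$$
F(x,s)\ge\frac{\Lambda}{2}s^2+K|s|-\omega_K(x).
$$
Then the sets $V(w)$ are nonempty and compact, and each of the following
conditions implies \textup{(C)}.

\smallskip\noindent
\textup{(1)} $V(w)$ is connected for every $w\in W$.

\noindent
\textup{(2)} The mapping $w\mapsto V(w)$ has a continuous selection.

\noindent
\textup{(3)} $F(x,\cdot)$ is $C^1$, its derivative obeys the same bound in
\textup{(G)} as $F$, and $\varphi$ is G\^ateaux differentiable on $W$.
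\end{thm}

Condition (1) covers both uniqueness and quasi-concavity. It follows from
(C), so every condition lying between the two is equivalent to (C) for
these functionals. The potential $F$ is fixed throughout, and only $w$
varies. For quasi-concavity we can also replace (L) by anti-coercivity on
$V$, which \cite{J-M,Jabri} assume anyway (Theorem~\ref{quasi}).

Section 1 states the consequences for Dolph's problem and discusses
earlier work. Section 2 collects the tools. The proofs are in Section 3,
and the examples in Section 4.

\section{Dolph's Problem and Earlier Work}

In this section $E=H^1_0(\Omega)$. Let $\lambda_1<\lambda_2<\cdots$ be the
distinct eigenvalues of $-\Delta$, and let $V_k$ be the sum of the first
$k$ eigenspaces. We write Dolph's condition on the potential as
\begin{equation}\label{dolph}
\frac{\mu}{2}s^2-\omega(x)\le F(x,s)\le\frac{\mu'}{2}s^2+\omega(x),
\qquad\lambda_k<\mu\le\mu'<\lambda_{k+1},
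\end{equation}
with $\omega\in L^1(\Omega)$. It implies (G1), and also (L) for $V=V_k$.
To solve $-\Delta u=\partial_sF(x,u)$ with no hypothesis on
$\partial_sF$, Dolph added the condition called (DO) in \cite{Jabri}:
on each translate of $V_k$, the energy has at most one maximum. This
approach was continued by Thews \cite{Thews} and in \cite{J-M,Jabri}.
Theorem~1 of \cite{Jabri} concerns a $C^1$ functional and a splitting with
$\dim V<\infty$, under four hypotheses:

\smallskip\noindent
(i) coercivity on $W$;

\noindent
(ii) quasi-concavity on each translate of $V$;

\noindent
(iii) anti-coercivity on $w+V$, uniformly for bounded $w\in W$;

\noindent
(iv) weak lower semicontinuity on each translate of $W$.

\smallskip
A parallel line of work imposes pointwise conditions on the slope of the
nonlinearity. It includes the reductions of Lazer, Landesman and Meyers
\cite{LLM} and of Amann \cite{Amann}, and the theorem of Mawhin and Willem
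\cite{M-W}, in which $F(x,s)-\lambda_ks^2/2$ is convex in $s$. For an
autonomous nonlinearity with a forcing term, the abstract hypotheses lead
back to exactly this convexity.

\begin{cor}\label{auto}
Let $F(x,s)=\int_0^sf(r)\,dr+\theta(x)s$ satisfy \eqref{dolph}, where
$f\in C(\Rset)$ and $\theta\in L^2(\Omega)$. The following are equivalent.

\smallskip\noindent
\textup{(a)} The function $f(s)-\lambda_ks$ is nondecreasing.

\noindent
\textup{(b)} Some splitting of $H^1_0(\Omega)$ satisfies
\textup{(i)--(iv)}.

\noindent
\textup{(c)} For $V=V_k$ and $W=V_k^\perp$, every $V(w)$ is connected.

\noindent
\textup{(d)} $f$ satisfies \textup{(G)} and, for $V=V_k$ and
$W=V_k^\perp$, $\varphi$ is $C^1$.

\smallskip\noindent
They hold if \textup{(DO)} holds, or if the maximizers along $V_k$ have a
continuous selection.
\end{cor}

In the other direction, (DO) holds if $f(s)-\lambda_ks$ is strictly
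increasing, since $\Phi$ is then strictly concave along $V_k$. For
instance, if $f(s)=\kappa s+A\sin s$ with
$\lambda_k<\kappa<\lambda_{k+1}$, then (DO) holds exactly when
$|A|\le\kappa-\lambda_k$.

We know of no earlier converse to the reduction method of this kind. The
closest results are the following. Debreu and Koopmans \cite{D-K} showed
that in a quasi-convex sum of nonconstant functions of independent
variables, at most one term is nonconvex. Monteiro \cite{Monteiro} showed
that a quasi-concave separable functional on an atomless space is concave.
Both results use the hypothesis in all directions, whereas here it is
available only along $V$, which may be a line. Ricceri \cite{Ricceri}
showed, under coercivity and semicontinuity assumptions, that a nonconvex
functional has a linear perturbation with two global minima. We are not
free to add a linear term. Even with that freedom, connectedness would not
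suffice: every linear perturbation of $(|v|^2-1)^2$ on $\Rset^2$ has a
connected set of minimizers. Finally, our question is similar in spirit to
the converse of the Ambrosetti--Prodi theorem due to Calanchi, Tomei and
Zaccur \cite{CTZ}.

\section{Some Tools from Function Spaces and Convex Geometry}

Under (G1), let $Y=L^p(\Omega)$. Under (G2), let $Y$ be the space of
functions $y$ with $\int_\Omega e^{t|y|}<\infty$ for all $t>0$, with the
Luxemburg norm of $e^{|s|}-1$. In both cases $Y$ is a Banach lattice with
$L^\infty\subset Y\subset L^2$, and $\|1_Ay\|_Y\to0$ as $|A|\to0$ for each
$y\in Y$. By the inequalities of Sobolev and Trudinger \cite{Trudinger},
$E$ embeds continuously in $Y$, and it is dense there.

Let $\Psi$ be a Carath\'eodory function obeying the bound in (G). If
$|y_n|\le y\in Y$ and $r_n\to0$ in $Y$, then
\begin{equation}\label{nem}
\Psi(\cdot,y_n+r_n)-\Psi(\cdot,y_n)\to0\quad\text{in }L^1(\Omega).
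\end{equation}
Indeed, along any subsequence with $\sum\|r_n\|_Y<\infty$ we have
$r_n\to0$ a.e.\ and $|r_n|\le\sum|r_j|\in Y$, so dominated convergence
applies.

Now let $V$ be a finite-dimensional normed space.

\begin{defn}
We denote by $\mathcal S$ the set of continuous functions
$h\colon V\to\Rset$ with $h(v)/\|v\|\to+\infty$ as $\|v\|\to\infty$. We say
that $h_n\to h$ in $\mathcal S$ if the convergence is locally uniform and
$\inf_nh_n(v)/\|v\|\to+\infty$ as $\|v\|\to\infty$.
\end{defn}

This convergence is metrizable, since it amounts to locally uniform
convergence together with $\min(h_n-K\|\cdot\|)\to\min(h-K\|\cdot\|)$ for
all positive integers $K$. Translations and convex combinations are
continuous operations. We write $\Min_Mh$ for the set of minimizers of $h$
on $M$, and $\Min h$ when $M=V$. If $h_n\to h$ in $\mathcal S$ and
$v_n\in\Min h_n$, then $(v_n)$ is bounded and its cluster points lie in
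$\Min h$.

\begin{defn}
Let $M\subset V$ be nonempty and closed. Let $h_0,h_1\in\mathcal S$ and
$h_\tau=(1-\tau)h_0+\tau h_1$. The pair $(h_0,h_1)$ \emph{jumps on} $M$ if
there are bounded open sets $O_0,O_1\subset V$ with disjoint closures such
that
$$
\Min_Mh_\tau\subset O_0\cup O_1\quad(0\le\tau\le1),\qquad
\Min_Mh_i\subset O_i\quad(i=0,1).
$$
\end{defn}

By the observation on cluster points, if a pair jumps on $V$, then so do
all nearby pairs, with the same $O_0$ and $O_1$.

The first step of the next proof is the top-set argument from the theory
of tight sets \cite{Kuiper}.

\begin{lem}\label{geom}
Let $\mathcal M$ be a family of nonempty compact connected subsets of $V$.
Suppose it is stable under translations, under nonempty intersections of
two members, and under $M\mapsto\Min_M\ell$ for $\ell\in V^*$. Then every
member of $\mathcal M$ is convex.
\end{lem}

\begin{proof}
Otherwise, take a nonconvex $M\in\mathcal M$ whose affine hull has the
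least dimension $d$. By connectedness $d\ge2$. After a translation, we
identify this hull with $\Rset^d$ and take boundaries there. We have
\begin{equation}\label{bdry}
\partial\conv M'\subset M'\quad\text{for all }M'\in\mathcal M
\text{ with }M'\subset\Rset^d.
\end{equation}
Indeed, a boundary point belongs to $\conv(M'\cap H)$ for a supporting
hyperplane $H$, and $M'\cap H\in\mathcal M$ is convex by the choice of $d$.

Let $B=\conv M$. By \eqref{bdry}, the nonempty set $B\setminus M$ is open.
Let $O$ be one of its components, so that $\partial O\subset M$. Support
functions are differentiable almost everywhere. Hence some linear form
$\ell$ has a unique maximum point $b$ on $B$ and a unique minimum point
$b'$ on $\overline O$. Fix a unit vector $\nu\in\ker\ell$.

Take $z_n\in O$ with $z_n\to b'$. Let $]x_n,x_n+r_n\nu[$ be the component
of $O\cap(z_n+\Rset\nu)$ containing $z_n$. Its endpoints lie in
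$M\cap\overline O$, and $\ell$ takes the value $\ell(z_n)$ at both. So both
tend to $b'$, and $r_n\to0$.

Fix an interior point $o$ of $B$. For $0\le t\le1$, let $r(t)$ be the
length of $B\cap(b+t(o-b)+\Rset\nu)$. This function is concave and upper
semicontinuous, hence continuous, and $r(0)=0<r(1)$. For large $n$ there is
therefore $t_n\le r_n/r(1)$ with $r(t_n)=r_n$. The corresponding chord
$[y_n,y_n+r_n\nu]$ has its endpoints in $\partial B\subset M$, and
$\ell(y_n)\to\ell(b)$.

The set $M'=M\cap(M+x_n-y_n)$ contains $x_n$ and $x_n+r_n\nu$. Thus
$M'\in\mathcal M$ and $z_n\in\conv M'$. On the other hand,
$$
\max_{M'}\ell\le\ell(b)+\ell(x_n)-\ell(y_n)\longrightarrow
\ell(b')<\sup_O\ell.
$$
For large $n$, the connected set $O$ meets both $\conv M'$ and its
complement. By \eqref{bdry} it meets $M'\subset M$, a contradiction.
\end{proof}

\section{Jumps of the Sets of Maximizers}

We begin with the abstract result from which Theorem~\ref{main} will be
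deduced.

\begin{thm}\label{abstract}
Let $\mathcal K\subset\mathcal S$ be a convex set, stable under
translations of the variable and under addition of linear forms. If
$\mathcal K$ contains a nonconvex function, then some pair of members of
$\mathcal K$ jumps on $V$.
\end{thm}

\begin{proof}
Suppose that no pair jumps on $V$. Consider the finite chains
$$
M_0=V,\qquad M_i=\Min_{M_{i-1}}q_i\quad(1\le i\le r),
$$
where $r\ge1$, $q_1\in\mathcal K$ and $q_2,\dots,q_r\in\mathcal K\cup V^*$.
Let $\mathcal M$ be the family of their last terms, which are nonempty and
compact. It is stable under translations and under minimization of linear
forms. If $M\in\mathcal M$ meets $M_r$, then minimizing $q_1,\dots,q_r$ in
succession, starting from $M$, gives $M\cap M_1,\dots,M\cap M_r$. So
$\mathcal M$ is also stable under nonempty intersections.

We show by induction that no pair in $\mathcal K$ jumps on $M_i$. Suppose
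that $(h_0,h_1)$ does. Let $v_n$ minimize $q_i+\varepsilon_nh_{\tau_n}$ on
$M_{i-1}$, where $\varepsilon_n\downarrow0$ and $\tau_n\to\tau$. For every
$v\in M_i$,
$$
0\le q_i(v_n)-q_i(v)\le
\varepsilon_n\big(h_{\tau_n}(v)-h_{\tau_n}(v_n)\big).
$$
Hence $(v_n)$ is bounded and its cluster points lie in $\Min_{M_i}h_\tau$.
It follows that $(q_i+\varepsilon h_0,q_i+\varepsilon h_1)$ jumps on
$M_{i-1}$ for small $\varepsilon>0$. Dividing by $1+\varepsilon$ if
$q_i\in\mathcal K$, or by $\varepsilon$ if $q_i\in V^*$, puts this pair in
$\mathcal K$. This contradicts the induction hypothesis.

For $h\in\mathcal K$, the concave function $\ell\mapsto\min(h+\ell)$ is
differentiable at some $\ell\in V^*$, and then $h+\ell$ has a unique
minimizer. So there is $\rho\in\mathcal K$ with $\Min\rho=\{0\}$. Suppose
that $M\in\mathcal M$ is the union of two disjoint nonempty compact sets,
and pick a point $a_0$ in the first and $a_1$ in the second. Then
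$(\rho(\cdot-a_0),\rho(\cdot-a_1))$ jumps on $M$, which is impossible.
Thus the members of $\mathcal M$ are connected. By Lemma~\ref{geom},
$\Min h$ is convex for every $h\in\mathcal K$.

Finally, let $h\in\mathcal K$ have convex envelope $h^{**}$, and let
$a\in V$. We prove that $h(a)=h^{**}(a)$. After subtracting a subgradient
of $h^{**}$ at $a$, we may assume that $h^{**}(a)=\min h$. If
$a\notin\Min h$, some affine function $\sigma$ is negative on $\Min h$ and
positive at $a$. On $\{\sigma\ge0\}$ the function $h-\min h$ is positive
and superlinear. So $h\ge\min h+\varepsilon\sigma$ on $V$ for small
$\varepsilon>0$, and $h^{**}(a)>\min h$, a contradiction. Every member of
$\mathcal K$ is therefore convex.
\end{proof}

We return to $\Phi$, assuming (G) and $0<\dim V<\infty$. Put
$$
G(x,s)=F(x,s)-\frac\Lambda2s^2,\qquad
Q(u,u')=\int_\Omega(\Lambda uu'-\nabla u\cdot\nabla u').
$$
Then $-\Phi(u)=\int_\Omega G(x,u)+\frac12Q(u,u)$, and $Q$ is positive
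semidefinite on $V$. For $\xi=(y,\ell)\in Y\times V^*$, define
$$
h[\xi](v)=\int_\Omega G(x,y+v)\,dx+\ell(v)+\frac12Q(v,v),\qquad v\in V.
$$
For $u\in E$, put $\iota u=(u,Q(u,\cdot)|_V)$ and $h[u]=h[\iota u]$. Thus
$$
h[u](v)=-\Phi(u+v)-\frac12Q(u,u).
$$
Under (L), we have for every $K>0$
\begin{equation}\label{tight}
h[\xi](v)\ge K\|v\|_{L^1}-K\|y\|_{L^1}-\|\omega_K\|_{L^1}+\ell(v).
\end{equation}
So the functions $h[\xi]$ are then superlinear, uniformly for bounded
$\xi$. In particular, the sets $V(w)$ are nonempty and compact.

Let $X$ be the closure of $\iota(E)$ in $Y\times V^*$. If
$(y^*,v)\in Y^*\times V$ annihilates $X$, then $v$ determines $y^*$, because
$E$ is dense in $Y$. Hence \emph{$X$ has finite codimension}.

The next lemma uses the familiar fact, behind Lyapunov's theorem and Young
measures, that rapid oscillations produce convex combinations. Their large
Dirichlet energy does no harm, since the term $Q(u,u)$ is absent from
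$h[u]$.

\begin{lem}\label{mix}
Given $u_0,u_1\in E$, there are continuous paths $U_n\colon[0,1]\to E$ such
that, whenever $\tau_n\to\tau$,
$$
h[U_n(\tau_n)]\to(1-\tau)h[u_0]+\tau h[u_1]
$$
locally uniformly. Under \textup{(L)}, the convergence holds in
$\mathcal S$.
\end{lem}

\begin{proof}
Let $\chi_n^\tau$ be the indicator of the set of $x\in\Omega$ for which the
fractional part of $nx_1$ is less than $\tau$. Put
$u_\tau=(1-\tau)u_0+\tau u_1$ and
$$
\xi_n(\tau)=\big(u_0+\chi_n^\tau(u_1-u_0),\ Q(u_\tau,\cdot)|_V\big).
$$
These are continuous, uniformly bounded paths in $Y\times V^*$.

Let $\tau_n\to\tau$ and $\chi_n=\chi_n^{\tau_n}$. Then $\chi_n\to\tau$
weakly-$*$ in $L^\infty$. For $y^*\in Y^*$, the set function
$A\mapsto y^*(1_A(u_1-u_0))$ is a measure with an $L^1$ density. Hence
$\xi_n(\tau_n)$ converges weakly to $\iota u_\tau\in X$. As $X$ has finite
codimension, $\dist(\xi_n(\tau_n),X)\to0$. By compactness of $[0,1]$,
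$\max_\tau\dist(\xi_n(\tau),X)\to0$. Approximate $\xi_n$ by elements of
$\iota(E)$ at the nodes of a fine subdivision, and interpolate linearly.
This gives paths $U_n$ with
$$
\max_\tau\|\iota U_n(\tau)-\xi_n(\tau)\|\to0.
$$
If $v_n\to v$ in $V$, then \eqref{nem} shows that, in $L^1$,
\begin{equation}\label{osc}
G(\cdot,U_n(\tau_n)+v_n)-(1-\chi_n)G(\cdot,u_0+v)
-\chi_nG(\cdot,u_1+v)\to0.
\end{equation}
So $h[U_n(\tau_n)](v_n)\to(1-\tau)h[u_0](v)+\tau h[u_1](v)$, which proves
locally uniform convergence. The last assertion follows from
\eqref{tight}.
\end{proof}

Assume (L), and let $\mathcal K$ be the closure in $\mathcal S$ of
$\{h[u]+c;\ u\in E,\ c\in\Rset\}$. It is convex by Lemma~\ref{mix}. It is
stable under translations, since $h[u](\cdot+a)-h[u+a]$ is constant for
$a\in V$. By \eqref{nem} and \eqref{tight}, it contains $h[\xi]$ for all
$\xi\in X$. We now produce linear terms by giving a small weight to very
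large values of $u$.

\begin{lem}\label{tilt}
Under \textup{(G)} and \textup{(L)}, $\mathcal K+V^*\subset\mathcal K$.
\end{lem}

\begin{proof}
Adding a function of $L^1(\Omega)$ to $F$, we may assume that $G\ge0$. The
forms $\ell$ such that $\mathcal K+t\ell\subset\mathcal K$ for all $t\ge0$
make up a convex cone in $V^*$. A proper convex cone in finite dimension
lies in a half-space. So it suffices, given $z\in V\setminus\{0\}$, to find
$\ell$ in this cone with $\ell(z)>0$.

\smallskip
\emph{Step 1: truncating $z$.} Fix a basis of $V$. Let $A_j$ be the set
where $|z|\ge1/j$ and all the basis functions have modulus at most $j$.
For $\chi\in L^\infty$, let $\Pi\chi$ be the class of $(\chi z,0)$ in the
finite-dimensional space $(Y\times V^*)/X$. The subspaces
$\Pi(L^\infty(A_j))$ increase, so they coincide for $j\ge j_0$. Since
$1_{A_j}z\to z$ in $Y$, the vectors $\Pi(1-1_{A_j})$ lie in this common
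subspace and tend to $0$. Using a linear right inverse, we write them as
$\Pi\eta_j$, with $\eta_j\to0$ in $L^\infty(A_{j_0})$.

Fix $j\ge j_0$ with $\|\eta_j\|_\infty\le1/2$ and $|A_j|>0$. Put $A=A_j$
and $\zeta=(1_A+\eta_j)z$. Then $(\zeta-z,0)\in X$, and so
$$
\xi=(\zeta,Q(z,\cdot)|_V)\in X.
$$
The function $\zeta$ is bounded and vanishes outside $A$. For some constant
$C_0$, we have on $A$
\begin{equation}\label{zeta}
z/\zeta\ge2/3,\qquad|v/\zeta|\le C_0\|v\|\quad(v\in V).
\end{equation}

\emph{Step 2: averaging along the ray through $\xi$.} For $0<\delta\le1$,
the function $\delta\int_0^\infty h[s\xi]e^{-\delta s}ds$ belongs to
$\mathcal K$. Indeed, the normalized integrals over $[0,n]$ are limits in
$\mathcal S$ of convex combinations of the $h[s\xi]$. As $n\to\infty$ they
converge locally uniformly, by (G). They are uniformly superlinear, by
\eqref{tight} for $s\le1$ and by $h[s\xi]\ge sQ(z,\cdot)$ for $s\ge1$.

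For $x\in A$ and $t\in\Rset$, put
$\Gamma(x,t)=\delta\int_0^\infty G(x,(s+t)\zeta)e^{-\delta s}ds$. A change
of variable gives
\begin{equation}\label{gamma}
\Gamma(x,t)=e^{\delta t}\Big(\Gamma(x,0)
-\delta\int_0^tG(x,s\zeta)e^{-\delta s}ds\Big).
\end{equation}
Subtracting a constant from the average above, we find that $\mathcal K$
contains
$$
H_\delta(v)=\int_A\big(\Gamma(x,v/\zeta)-\Gamma(x,0)\big)dx
+\frac{Q(z,v)}{\delta}+R(v),
$$
where $R(v)=\int_{\Omega\setminus A}G(x,v)+\frac12Q(v,v)\ge0$. Set
$P(s)=\int_AG(x,s\zeta)\,dx$ and
$$
\alpha(\delta)=\delta\int_A\Gamma(x,0)\,dx
=\delta^2\int_0^\infty P(s)e^{-\delta s}ds,\qquad
\beta(\delta)=\alpha(\delta)+\frac{Q(z,z)}{\delta}.
$$
By (L), $P(s)/s\to+\infty$ as $s\to+\infty$. Hence
$\alpha(\delta)\to+\infty$ as $\delta\to0$. Maximizing the continuous
function $\alpha$ on $[1/n,1]$, we obtain a sequence of values $\delta\to0$
such that
\begin{equation}\label{record}
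\alpha(\delta')\le\alpha(\delta)\quad\text{for }\delta\le\delta'\le1.
\end{equation}
From now on $\delta$ runs through this sequence.

\smallskip
\emph{Step 3: the limit is linear.} By \eqref{gamma}, uniformly for bounded
$v$,
$$
H_\delta(v)=\beta(\delta)\ell_\delta(v)+O\big(\delta\alpha(\delta)+1\big),
$$
where
$$
\ell_\delta(v)=\frac1{\beta(\delta)}
\Big(\delta\int_A\Gamma(x,0)\frac v\zeta\,dx+\frac{Q(z,v)}{\delta}\Big).
$$
There is a constant $C_1$, depending on $z$, with
$|Q(z,v)|\le C_1Q(z,z)\|v\|$ on $V$. If $Q(z,z)=0$, this follows from the
Cauchy--Schwarz inequality. Together with \eqref{zeta}, it shows that the
forms $\ell_\delta$ are bounded and that $\ell_\delta(z)\ge2/3$. Along a
subsequence, $H_\delta/\beta(\delta)$ thus converges locally uniformly to a
linear form $\ell$ with $\ell(z)>0$.

\smallskip
\emph{Step 4: a global lower bound.} Let $T\ge1$ and $|t|\le T$. Treating
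the two signs of $t$ separately in \eqref{gamma}, we get
$$
\Gamma(x,t)-\Gamma(x,0)\ge-\delta T\,\Gamma(x,0)
-\delta\int_0^TG(x,s\zeta)e^{-\delta s}ds.
$$
Moreover,
$$
\delta\int_0^TP(s)e^{-\delta s}ds\le eT\alpha(\delta).
$$
Indeed, if $T\ge1/\delta$, the left side is at most
$\alpha(\delta)/\delta$. If $T\le1/\delta$, it is at most
$e\delta\int_0^\infty P(s)e^{-s/T}ds=e\delta T^2\alpha(1/T)$, and
\eqref{record} applies. Taking $T=1+C_0\|v\|$, we obtain
$$
H_\delta(v)/\beta(\delta)\ge-C(1+\|v\|)\qquad(v\in V),
$$
with $C$ independent of $\delta$.

Now let $h\in\mathcal K$ and $t\ge0$. For small $\delta$, the function
$(1-t/\beta(\delta))h+tH_\delta/\beta(\delta)$ lies in $\mathcal K$. By
Steps 3 and 4, it converges in $\mathcal S$ to $h+t\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that (C) fails. By Lemma~\ref{tilt} and Theorem~\ref{abstract},
some pair in $\mathcal K$ jumps on $V$, with sets $O_0,O_1$. Since jumps are
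stable, we may take it of the form $(h[u_0],h[u_1])$. Let $U_n$ be the
paths of Lemma~\ref{mix}. For large $n$,
$$
\Min h[U_n(\tau)]\subset O_0\cup O_1\quad(0\le\tau\le1),\qquad
\Min h[U_n(i)]\subset O_i\quad(i=0,1).
$$
Decompose $U_n(\tau)=v_n(\tau)+w_n(\tau)$ along $V\oplus W$. Then
$$
\Min h[U_n(\tau)]=V(w_n(\tau))-v_n(\tau).
$$
A continuous selection would give a path from $O_0$ to $O_1$ inside
$O_0\cup O_1$. So (2) fails. The two sets
$\{\tau;\ \Min h[U_n(\tau)]\cap\overline{O_i}\ne\varnothing\}$ are closed
and nonempty, and they cover $[0,1]$. They have a common point
$\tau_n^*$, and $V(w_n(\tau_n^*))$ is disconnected. So (1) fails.

Suppose now that (3) holds, and put $g=\partial_sG$. In each direction
$\psi\in E\cap L^\infty$, the functional $\Phi$ has the derivative
$\Phi'(u)\psi=-\int_\Omega g(x,u)\psi-Q(u,\psi)$. By \eqref{nem}, the sets
$$
Z(u)=\big\{(a,b)\in V^2;\ \Phi'(u+a)=\Phi'(u+b)
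\text{ on }E\cap L^\infty\big\}
$$
are closed. If $(a,b)$ lies in all of them, then
$\Phi(\cdot+b)-\Phi(\cdot+a)$ is constant on $E\cap L^\infty$, hence on $E$.
So $\Phi(a+j(b-a))$ is an affine function of the integer $j$, and
\eqref{tight} forces $a=b$.

\begin{Claim}\label{claim}
Let $U_n$ be the paths constructed in Lemma~\ref{mix} for an arbitrary pair
$u_0,u_1$. Suppose that, along a subsequence,
$(a_n,b_n)\in Z(U_n(\tau_n))$ and $(a_n,b_n,\tau_n)\to(a,b,\tau)$. Then
$(a,b)\in Z(u_0)$ if $\tau<1$, and $(a,b)\in Z(u_1)$ if $\tau>0$.
\end{Claim}

Indeed, the $L^1$ function
$D_n=g(\cdot,U_n(\tau_n)+b_n)-g(\cdot,U_n(\tau_n)+a_n)$ represents the form
$Q(a_n-b_n,\cdot)$ on $E\cap L^\infty$. The vectors $z\in V$ for which
$Q(z,\cdot)$ has such a representative form a subspace, on which the
representative depends linearly on $z$. So $D_n$ converges in $L^1$ to the
representative $D$ of $Q(a-b,\cdot)$. Put
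$D^i=g(\cdot,u_i+b)-g(\cdot,u_i+a)$. Relation \eqref{osc} holds for $g$ as
well, and gives
$$
\int_\Omega(1-\chi_n)|D-D^0|+\chi_n|D-D^1|\to0.
$$
Thus $(1-\tau)\|D-D^0\|_{L^1}+\tau\|D-D^1\|_{L^1}=0$, proving the claim.

The claim has the following consequence.

\smallskip\noindent
$(*)$ If $\Sigma\subset V^2$ is compact and misses $Z(u)\cap Z(u')$, then
it misses $Z(u'')$ for some $u''$ with $h[u'']$ as close to $h[u]$ as we
wish.

\smallskip\noindent
To see this, take $u''=U_n(\tau)$ on the paths for the pair $u,u'$, with
$\tau>0$ small and then $n$ large.

The compact set $\Sigma_0=\overline{O_0}\times\overline{O_1}$ misses the
diagonal, so it misses a finite intersection
$Z(u^1)\cap\dots\cap Z(u^r)$. If $r\ge2$, we can lower $r$ by applying
$(*)$ to $u^1$, $u^2$ and $\Sigma_0\cap Z(u^3)\cap\dots\cap Z(u^r)$. Hence
$\Sigma_0$ misses a single set $Z(u^*)$. Applying $(*)$ to $u_0,u^*$ and to
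$u_1,u^*$, we may assume that the jumping pair chosen at the start
satisfies
\begin{equation}\label{miss}
\Sigma_0\cap Z(u_0)=\Sigma_0\cap Z(u_1)=\varnothing.
\end{equation}
For this pair, choose minimizers $a_n\in O_0$ and $b_n\in O_1$ of
$h[U_n(\tau_n^*)]$. Extend $\varphi$ to $E$ by $\varphi(v+w)=\varphi(w)$.
Then $\Phi\le\varphi$, with equality at $U_n(\tau_n^*)+a_n$ and at
$U_n(\tau_n^*)+b_n$. At both points the derivative of $\Phi$ on
$E\cap L^\infty$ therefore equals $\varphi'(U_n(\tau_n^*))$. So
$(a_n,b_n)\in\Sigma_0\cap Z(U_n(\tau_n^*))$. Along a convergent
subsequence, Claim~\ref{claim} contradicts \eqref{miss}.
\end{proof}

Quasi-concavity can be tested on lines and passes to pointwise limits.
For this hypothesis we can therefore dispense with (L) and with the
restriction on $\dim V$.

\begin{thm}\label{quasi}
Let $E=V\oplus W$. Assume \textup{(G1)}, or else \textup{(G2)} and
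$V\subset L^\infty(\Omega)$. Suppose that $\Phi(tz)\to-\infty$ as
$|t|\to\infty$, for each $z\in V\setminus\{0\}$. If $\Phi$ is quasi-concave
on every translate of $V$, then \textup{(C)} holds.
\end{thm}

\begin{proof}
Fix $z\in V\setminus\{0\}$, and use Lemma~\ref{mix} with
$\Rset z\simeq\Rset$ in place of $V$. Let $\mathcal C$ be the closure, for
locally uniform convergence, of the functions $rh[u]+c$ with $r\ge0$,
$u\in E$ and $c\in\Rset$. It is a convex cone, it is stable under
translations, and its members are quasi-convex.

The function $h(t)=-\Phi(tz)$ lies in $\mathcal C$ and is coercive. It is
$O(e^{\varepsilon|t|})$ for every $\varepsilon>0$. Hence
$\Gamma_\delta(t)=\delta\int_0^\infty h(t+s)e^{-\delta s}ds$ lies in
$\mathcal C$, and $\Gamma_\delta(0)\to+\infty$ as $\delta\to0$. As in
\eqref{gamma},
$$
\frac{\Gamma_\delta(t)-\Gamma_\delta(0)}{\delta\Gamma_\delta(0)}
=\frac{e^{\delta t}-1}{\delta}
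-\frac{e^{\delta t}}{\Gamma_\delta(0)}\int_0^th(s)e^{-\delta s}ds
\longrightarrow t
$$
locally uniformly. Using $h(t-s)$ instead gives the limit $-t$. So
$h[u](t)+ct$ is quasi-convex for all $u\in E$ and $c\in\Rset$. We conclude
by an observation of Crouzeix \cite{Crouzeix}. Given an interval, choose $c$
so that this function takes equal values at the endpoints. Its
quasi-convexity then says that $h[u]$ lies below its chord.
\end{proof}

It remains to express (C) in terms of $F$. For $r>0$, put
$$
m_r(x)=\inf_{s\in\Rset}\frac{F(x,s+r)+F(x,s-r)-2F(x,s)}{r^2},\qquad
m(x)=\inf_{r>0}m_r(x).
$$
Thus $m(x)\in[-\infty,\infty[$ is the supremum of the numbers $c$ for which
$F(x,s)-cs^2/2$ is convex in $s$.

\begin{prop}\label{point}
Under \textup{(G)}, condition \textup{(C)} holds if and only if
$$
\int_{\{v\ne0\}}m(x)v^2\,dx\ge\int_\Omega|\nabla v|^2\,dx
\qquad\text{for all }v\in V.
$$
\end{prop}

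\begin{proof}
Since $\Phi$ is continuous, (C) means that for all $u\in E$ and $v\in V$,
$$
\int_\Omega\big(F(x,u+v)+F(x,u-v)-2F(x,u)\big)dx
\ge\int_\Omega|\nabla v|^2dx.
$$
The integrand on the left is integrable and is at least $mv^2$ on
$\{v\ne0\}$. So the integral in the statement is defined, and the condition
is sufficient.

Conversely, by \eqref{nem} the last inequality extends to $u\in L^\infty$.
Enumerate the rationals, and let $u(x)$ minimize the integrand among the
first $j$ of them. As $j\to\infty$, monotone convergence gives
$\int_{\{v\ne0\}}m_{|v(x)|}(x)v^2\ge\int_\Omega|\nabla v|^2$. A second
difference quotient of step $jr$ is an average of quotients of step $r$.
Hence $m_{2^{-n}r}$ decreases with $n$, and its limit is at most every
quotient whose step is a dyadic rational multiple of $r$. By continuity of
$F(x,\cdot)$, this limit is $m$. Replace $v$ by $2^{-n}v$, multiply by
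$4^n$, and use monotone convergence again.
\end{proof}

\begin{proof}[Proof of Corollary \ref{auto}]
Here $m$ is constant, and (a) means that $m\ge\lambda_k$. By
Proposition~\ref{point}, (a) is equivalent to (C) for $V=V_k$. So (a)
implies (c). By Theorem~\ref{main}, (a) follows from (c), from (d), from
(DO), and from the existence of a continuous selection.

Assume (b). By Theorem~\ref{quasi}, (C) holds for the given splitting.
Since $\Phi$ is anti-coercive on $V_k$ and coercive on $W$, we have
$W\cap V_k=\{0\}$ and $\dim V\ge\dim V_k$. By the Courant--Fischer
principle, some nonzero $v\in V$ satisfies
$\int|\nabla v|^2\ge\lambda_k\int v^2$. Proposition~\ref{point} gives
$m\ge\lambda_k$.

Assume (a), and take $V=V_k$ and $W=V_k^\perp$. The function $G(x,\cdot)$
is convex and grows at most quadratically. So $|f(s)|\le C(1+|s|)$, and
$\Phi$ is $C^1$. Conditions (i) and (iii) follow from \eqref{dolph}, (ii)
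from (C), and (iv) from Rellich's theorem. This proves (b).

To prove (d), let $a,b\in V(w)$. On the segment $[w+a,w+b]$, the convex
functions $\int G(x,u)$ and $\frac12Q(u,u)$ have a constant sum, so both
are affine. Thus $b-a$ lies in the eigenspace of $\lambda_k$, and
$g(\cdot,w+a)=g(\cdot,w+b)$ a.e. It follows that $\Phi'(v+w)$ is the same
for all $v\in V(w)$. For $v\in V(w)$ and $v'\in V(w')$,
$$
\Phi(v+w')-\Phi(v+w)\le\varphi(w')-\varphi(w)\le\Phi(v'+w')-\Phi(v'+w),
$$
and $\dist(v',V(w))\to0$ as $w'\to w$. Hence $\varphi$ is $C^1$, with
$\varphi'(w)=\Phi'(v+w)|_W$.
\end{proof}

\section{Examples with Exponential Growth}

In (G2), the words ``for every $\varepsilon$'' cannot be replaced by ``for
a sufficiently small $\varepsilon$''.

\begin{prop}
Let $\Omega=\,]0,\pi[$ and fix $\varepsilon>0$. Suppose that the growth
assumption is replaced by $|F|+|\partial_sF|\le Ce^{\varepsilon|s|}$. Then
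all three implications of Theorem~\ref{main} fail in $H^1(\Omega)$, and
Theorem~\ref{quasi} fails in both $H^1(\Omega)$ and $H^1_0(\Omega)$.
\end{prop}

\begin{proof}
The function $\gamma(s)=e^{-2s}+s^2+10s+3\sin s$ is superlinear. It is not
convex, since $\gamma''(\pi/2)=4e^{-\pi}-1<0$. However,
$$
\gamma''(s)+\gamma'(s)=2(e^{-2s}+s)+12+3(\cos s-\sin s)>0.
$$
Let $I$ be a bounded open interval and $y\in L^\infty(I)$. The coercive
function $\psi(t)=\int_I\gamma(y(x)+t)\,dx$ satisfies $(e^t\psi')'>0$. So it
decreases and then increases, and its unique minimum is nondegenerate. By
the implicit function theorem, the minimizer is a smooth function of $y$.
For $y=0$, the function $\psi$ is not convex.

In $H^1(\Omega)$, let $V$ be the constants and $F(s)=\gamma(\varepsilon s/2)$.
Then $\Lambda=0$ and (L) holds. Since $H^1(\Omega)\subset L^\infty$, the
functional $\Phi$ is quasi-concave and anti-coercive along $V$. The
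maximizers are unique and depend smoothly on $w$, so $\varphi$ is smooth.
But $\Phi|_V$ is not concave.

In $H^1_0(\Omega)$, let $V=\Rset\sin x$ and
$$
F(x,s)=\frac{s^2}2+1_{]1,2[}(x)\,
\gamma\Big(\frac{\varepsilon s}{4\sin x}\Big).
$$
Up to a constant,
$-\Phi(u+t\sin x)=\int_1^2\gamma\big(\frac\varepsilon4(u/\sin x+t)\big)dx$.
Again $\Phi$ is quasi-concave and anti-coercive along $V$, and $\Phi|_V$ is
not concave.
\end{proof}

\begin{rk}
Anti-coercivity cannot be dropped from Theorem~\ref{quasi}. In
$H^1_0(0,\pi)$, the energy with $F(s)=s^2/2+\arctan s$ is monotone, hence
quasi-concave, along $\sin x$. By Proposition~\ref{point}, it is not
concave in this direction.
\end{rk}

We have not determined whether, in Theorem~\ref{main}, condition (L) can be
weakened to (iii), or whether faster growth can be allowed under Dirichlet
boundary conditions. Neither question arises under Dolph's condition
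\eqref{dolph}.

\end{document}
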